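\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ez}{\mathbf{e}_z}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\doo}{\mathrm{do}}

\begin{document}

\title{Impossibility of superluminal signalling in general relativity rules out jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The impossibility of superluminal signalling is known to be weaker than the standard no-signalling conditions. In Minkowski space-time it allows \emph{jamming}, in which a party changes the joint statistics of distant outcomes that can only be compared inside that party's future light cone. Here we show that this gap closes when light cones respond to matter as in general relativity. For any finite experiment in (3+1)-dimensional Minkowski space-time we construct an exact, globally hyperbolic solution of Einstein's equations, sourced by a finite pulse of light, in which the causal past of the experiment is still flat. In this solution all the outputs that lie outside the future of a given input can be brought together outside that future. In a spatially flat Friedmann universe of dust or radiation, the same is achieved by a compactly supported rearrangement of matter that obeys the dominant and strong energy conditions and begins after the results have been recorded. Hence, if neither the choice of inputs nor the arrangement of matter can be used to signal superluminally, all the standard no-signalling conditions hold, for any number of parties and whatever theory describes the devices. The statistics under all interventions then have an acyclic causal model without superluminal influences. By contrast, on a fixed Minkowski background jamming devices can be wired together arbitrarily without producing a superluminal signal.
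\end{abstract}

\maketitle

\section{Introduction}

The standard no-signalling conditions say that the joint outcomes of a group of parties do not depend on settings chosen at space-like separation from all of them. They are the starting point for the study of post-quantum theories, and they underlie the monogamy of non-local correlations~\cite{Toner} and cryptography against post-quantum adversaries~\cite{BHK,FF}. They are usually justified by an appeal to relativity. In 1996 Grunhaus, Popescu and Rohrlich~\cite{GPR} found that this justification fails for three or more parties. A correlation between two outcomes can only be inspected in their joint future. If that region lies in the future of a third party, this party may alter the correlation without anyone receiving a signal faster than light. They called the effect \emph{jamming}.

Horodecki and Ramanathan~\cite{HR} concluded that a larger set of correlations should replace the no-signalling set as the limit imposed by relativity. Correlations in this set violate monogamy relations and break protocols that are secure against no-signalling adversaries~\cite{Salazar,Eckstein,RXEH}. Vilasini and Colbeck~\cite{VC} gave the subject a causal modelling framework, in which a causal model and a space-time are specified separately and linked by a compatibility condition. This distinguishes three principles: no superluminal signalling, no superluminal causation and no causal loops. The first does not imply the third in (1+1) dimensions~\cite{VCPRL}, but Grothus and Vilasini~\cite{GV1,GV2} have shown that it excludes loops detectable through signalling relations in higher-dimensional Minkowski space-time. The gap between the first two principles, which is where jamming lies, persists in (3+1) dimensions~\cite{VCBell,VCpower}. One of the motivations given in~\cite{VC} is to find the principle of causality that separates jamming theories from ordinary ones.

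The existing arguments against jamming each restrict the devices. They assume that a hidden common cause can be accessed~\cite{VCBell}, that jamming mechanisms can be switched on independently with prescribed effects~\cite{Weilenmann}, or that jamming is a dynamics defined on all quantum states~\cite{RXEH}. They all keep the space-time fixed.

In this work we leave the devices arbitrary and let the space-time respond to matter. The jamming condition concerns the \emph{entire} joint future of the outcomes, so it depends on the geometry arbitrarily far from the laboratory. We show that a gravitational lens can always make it fail, and that the lens can lie wholly outside the past of an event at which the results are already on record. If the recorded statistics depend on whether the lens is there, information about the lens has travelled faster than light. If they do not, an observer near the focus of the lens receives a superluminal signal from the jammer. The mathematical task is to build such a lens from physically reasonable matter, for every configuration, while controlling every causal curve that leaves the jammer.

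Several ingredients are known from other contexts. Penrose~\cite{Penrose} discovered that an infinite electromagnetic plane wave refocuses light cones. The metrics of finite beams of light are due to Bonnor~\cite{Bonnor}, and the perfect focusing of geodesics by a uniform beam was noted in~\cite{FPV}. The idea that physics in a region should be insensitive to the space-time around it is central to locally covariant quantum field theory~\cite{BFV}, and the placement of masses is used to control causal relations in~\cite{Zych}. To our knowledge, none of these has been applied to jamming.

\bigskip\par
\textbf{Summary of contributions.} Section~\ref{sec:prelim} reviews the no-signalling conditions, and Section~\ref{sec:dynamic} formulates the impossibility of superluminal signalling when the geometry can vary. The results are as follows.
\begin{itemize}
\item In Section~\ref{sec:lenses} we construct the lenses. A single pulse of light removes every jamming configuration from a finite experiment in Minkowski space-time (Theorem~\ref{thm:pulse}). In a decelerating Friedmann universe, a lens for any given input can be assembled after the experiment from the matter that is already present (Theorem~\ref{thm:local}).
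\item In Section~\ref{sec:main} we deduce our main result: with such geometries allowed, the impossibility of superluminal signalling is equivalent to the standard no-signalling conditions (Theorem~\ref{thm:main}). In the framework of~\cite{VC} it is then equivalent to the existence of a causal model whose arrows all point to the future (Corollary~\ref{cor:model}).
\item In Section~\ref{sec:previous} we compare this with earlier arguments. We show that on a fixed Minkowski background, no wiring of jamming devices leads to superluminal signalling or to a paradox (Proposition~\ref{prop:fixed}).
\end{itemize}
The longer proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries: No-signalling conditions and causal models}
\label{sec:prelim}

Space-times are smooth, time-oriented and four-dimensional. We write $J^\pm(e)$ for the causal future and past of an event $e$, both of which include $e$. The notation $e\preceq e'$ means $e'\in J^+(e)$, and $e\prec e'$ means that in addition $e\neq e'$. We write $e\ll e'$ if a future-directed timelike curve leads from $e$ to $e'$.

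\begin{definition}[Experiment and behaviour]
An \emph{experiment} is a finite set $S$ of \emph{sites} at distinct space-time locations $O_i$. Site $i$ has a freely chosen input $x_i$ and an output $a_i$, each with a finite range, which may be trivial. A \emph{behaviour} is a conditional distribution $P(a|x)$ of all the outputs given all the inputs. A set $D\subseteq S$ is \emph{autonomous} if the marginal $P(a_D|x)$ depends only on $x_D$.
\end{definition}

The sites need not be space-like separated. A party whose output appears later than its input is described by two sites. We call $D\subseteq S$ \emph{past-closed} if $j\in D$ and $O_i\preceq O_j$ imply $i\in D$. For an event $q$ and a site $b$, the following sets are past-closed:
\begin{equation}
S_q:=\{i\in S: O_i\preceq q\},\qquad D_b:=\{i\in S: O_i\notin J^+(O_b)\}.
\end{equation}

\begin{definition}[The conditions \textbf{NSS} and \textbf{NS}]
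A behaviour satisfies \emph{no superluminal signalling} (\textbf{NSS}) in a given space-time if $S_q$ is autonomous for every event $q$. It satisfies the \emph{standard no-signalling conditions} (\textbf{NS}) if every past-closed set is autonomous. It exhibits \emph{jamming} if it satisfies \textbf{NSS} but not \textbf{NS}.
\end{definition}

Thus \textbf{NSS} says that the data available at an event are insensitive to the inputs outside its past. Apart from the treatment of the apex of a light cone, these are the operational constraints of~\cite{Eckstein}. For pairwise space-like sites every subset is past-closed, and \textbf{NS} is the usual list of multipartite conditions.

\begin{lemma}
\label{lem:NS}
\textbf{NS} implies \textbf{NSS}. Moreover, \textbf{NS} holds if and only if $D_b$ is autonomous for every site $b$.
\end{lemma}
\begin{proof}
Since $S_q$ and $D_b$ are past-closed, \textbf{NS} makes them autonomous. Conversely, let every $D_b$ be autonomous and let $D$ be past-closed. For each $b\notin D$ we have $D\subseteq D_b$ and $b\notin D_b$, so $P(a_D|x)$ does not depend on $x_b$. Changing the inputs outside $D$ one at a time shows that $D$ is autonomous.
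\end{proof}

\begin{example}[Jamming~\cite{GPR,VC}]
\label{ex:xor}
In Minkowski space-time let $A$ and $C$ be at $(0,0,0,\pm\ell)$ and $B$ at $(-s,0,0,0)$, where $0<s<\ell$. Let $a_A$ and $a_C$ be uniformly distributed bits with $a_A\oplus a_C=x_B$. Then $D_B=\{A,C\}$ is not autonomous. However, causal pasts are convex, so one that contains $O_A$ and $O_C$ contains the origin and hence $O_B$. It follows that \textbf{NSS} holds.
\end{example}

\paragraph{Causal models:} In~\cite{VC} a causal model is a directed graph, possibly with cycles and latent nodes, together with a distribution of the observed nodes in which d-separation implies conditional independence. The same property is required when intervention nodes are added and when interventions are made. For disjoint sets of observed nodes, with unions written by juxtaposition, $X$ \emph{affects} $Y$ given $\{\doo(Z),W\}$ if
\[
P_{\doo(XZ)}(Y|x,z,w)\neq P_{\doo(Z)}(Y|z,w)\quad\text{for some } x,z,w .
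\]
The relation is \emph{irreducible} if every non-empty $X'\subseteq X$ affects $Y$ given $\{\doo(Z\cup (X\setminus X')),W\}$. An embedding of the observed nodes in a space-time is \emph{compatible} if, for each irreducible relation, the joint future of $YZW$ is contained in that of $X$~\cite[Definition~V.7]{VC}.

A causal model embedded at distinct locations defines a behaviour with one site per observed node. The input is the intervention variable, which is either idle or forces a value, and the output is the value of the node.

\begin{lemma}
\label{lem:compat}
Such an embedding is compatible if and only if the associated behaviour satisfies \textbf{NSS}.
\end{lemma}

\section{Superluminal signalling when the geometry can vary}
\label{sec:dynamic}

\subsection{Motivation: Refocusing of light cones}

Lemma~\ref{lem:NS} suggests the following geometric notion.

\begin{definition}[Resolving a site]
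A space-time \emph{resolves} the site $b$ if there is an event $q\notin J^+(O_b)$ such that $O_i\ll q$ for all $i\in D_b$.
\end{definition}

For such an event $S_q=D_b$, so \textbf{NSS} forces $D_b$ to be autonomous.

\begin{example}[The Einstein static universe]
\label{ex:ESU}
Consider $\mathbb R\times S^3$, where $S^3$ is the unit sphere with distance $d$, and write $O_i=(t_i,\omega_i)$. Let $q=(t_b+\pi-\delta,-\omega_b)$ with $\delta>0$. Light from $O_b$ needs time $\pi$ to reach the antipode, so $q\notin J^+(O_b)$. If $i\in D_b$ then $t_i-t_b<d(\omega_i,\omega_b)=\pi-d(\omega_i,-\omega_b)$, which gives $O_i\ll q$ for small $\delta$. Every site of every experiment is therefore resolved, and no jamming is possible.
\end{example}

This example says nothing yet about Minkowski space-time. The two geometries differ in the laboratory and in its past, and a device could work differently in each. We need to obtain the same refocusing while changing nothing that the experiment could register.

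\subsection{Continuations of an experiment}

Let $\eta=-dt^2+|d\br|^2$. We consider two kinds of \emph{background} $(M,g_0)$. The first is Minkowski space-time. The second is the spatially flat Friedmann universe
\begin{equation}
\label{eq:FLRW}
g_0=t^{2p}\,\eta\quad\text{on } M=\{t>0\},\qquad p>\tfrac12 ,
\end{equation}
which is filled with radiation for $p=1$ and with dust for $p=2$. Futures in this universe are the same as in Minkowski space-time, so as a fixed space-time it allows exactly the same jamming.

In either background the sites have a joint future. We fix an event $o$ in it, at which the records of all inputs and outputs are collected. Through Einstein's equations, conditions on matter become conditions on the Einstein tensor $G$. The \emph{dominant energy condition} is $G(K,K')\ge0$ and the \emph{strong energy condition} is $\mathrm{Ric}(K,K)\ge0$, for all future-directed causal vectors $K,K'$~\cite{HE}.

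\begin{definition}[Continuation]
\label{def:cont}
A \emph{continuation} of an experiment in $(M,g_0)$ is a globally hyperbolic metric $g$ on $M$ such that
\begin{enumerate}
\item $J^-(o)$ is the same set for $g$ and $g_0$, and $g=g_0$ on a neighbourhood of this set;
\item $g$ satisfies the dominant and strong energy conditions.
\end{enumerate}
It is \emph{localised} if $g=g_0$ outside a compact subset of $\{t>t(o)\}$.
\end{definition}

Every causal curve between two sites lies in $J^-(o)$. Hence the causal relations between sites, the sets $D_b$ and the condition \textbf{NS} are the same in all continuations.

A theory that is consistent with classical general relativity predicts a behaviour $P_g$ for the given apparatus in each continuation $g$. We do not assume that the theory is local, so $P_g$ could in principle depend on the whole of $g$. As in~\cite{VC}, classical records can be sent anywhere in their future, and their effect on the geometry is neglected.

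\begin{definition}[No superluminal signalling for a class of geometries]
\label{def:dynNSS}
Let $\mathcal C$ be a class of continuations that contains $g_0$. An assignment $(P_g)_{g\in\mathcal C}$ is \emph{free of superluminal signalling} if the following hold for all $g\in\mathcal C$.
\begin{itemize}
\item \textbf{nss1:} $P_g$ satisfies \textbf{NSS} in $(M,g)$.
\item \textbf{nss2:} $P_g=P_{g_0}$.
\end{itemize}
\end{definition}

The two conditions apply one principle to two kinds of sender. In \textbf{nss1} the sender chooses an input, and in \textbf{nss2} the sender arranges matter. Indeed, $P_g$ is the distribution of the records at $o$. If \textbf{nss2} failed, an observer at $o$ could statistically distinguish two situations that differ only outside the past of $o$. For a localised continuation the two situations are identical throughout space until after $o$, so those who decide on the rearrangement would be signalling to an earlier cosmic time.

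The dominant energy condition does not allow matter to appear in a vacuum~\cite{HE}. In Minkowski space-time the lens must therefore come in from infinity, and \textbf{nss2} says that it cannot be detected before any signal from it could arrive. One might object that such a lens is nobody's choice. The Friedmann background is included to meet this objection.

\section{Gravitational lenses that resolve an experiment}
\label{sec:lenses}

\subsection{Exact refocusing by a lens of finite width}

Write $\br=(y,z)$ with $y\in\mathbb R^2$, and put $u=t+z$ and $v=t-z$. For a smooth function $H(u,y)$ consider the pp-wave
\begin{equation}
\label{eq:pp}
g_H=\eta+H\,du^2=-du\,dv+|dy|^2+H\,du^2,\qquad G=\mathrm{Ric}=-\tfrac12(\Delta_yH)\,du^2 ,
\end{equation}
with $\partial_v$ future-directed. When $\Delta_yH\le0$ the source is null dust, i.e., incoherent light travelling in the direction $-\ez$~\cite{Bonnor}. Along a future-directed causal curve $\dot u\geq0$. Where $\dot u=0$ the tangent is a non-negative multiple of $\partial_v$. Where $\dot u>0$, writing a prime for $d/du$, the curve obeys
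\begin{equation}
\label{eq:causal}
v'\ge|y'|^2+H .
\end{equation}

The next lemma is a version of Penrose's refocusing~\cite{Penrose} that also accounts for curves passing around the lens. Let $0<u_1<u_2$, and let $k(u)$, $h(u)$ and $H(u,y)$ be smooth functions that vanish for $u\notin[u_1,u_2]$. Assume that
\begin{equation}
\label{eq:hyp1}
H(u,y)\ge h(u)-k(u)|y|^2,\quad\text{with equality for }|y|\le R .
\end{equation}
Let $f$ solve $f''+kf=0$ with $f(0)=0$ and $f'(0)=1$, and assume that
\begin{equation}
\label{eq:hyp2}
f>0\ \text{ on }(0,u_2],\qquad f'(u_2)<0 .
\end{equation}
Then $f$ has a first positive zero $u_*>u_2$. Put $f_{\max}=\max_{[0,u_*]}f$ and $v_*=\int h$, and for $0<u<u_*$ define
\[
F(u,v,y)=v-\int_0^uh-\frac{f'(u)}{f(u)}|y|^2 .
\]
For $0<u<u_1$ this equals $(t^2-|\br|^2)/u$. In that region $F<0$ holds precisely outside the future of the origin.

\begin{lemma}[Refocusing]
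\label{lem:focus}
Under these assumptions, let $\delta>0$ and let $q$ be the event $(u,v,y)=(u_*,v_*-\delta,0)$. The following hold in $g_H$.
\begin{enumerate}
\item The event $q$ is not in the causal future of the origin.
\item Let $e$ be an event with $0<u_e<u_1$ and $F(e)<-\delta$, and suppose that $\xi:=y_e/u_e$ satisfies $|\xi|\le R/f_{\max}$. Then $e\ll q$. A causal route from $e$ to $q$ is
\begin{equation}
\label{eq:route}
y=f(u)\,\xi,\qquad v=F(e)+\int_0^uh+f(u)f'(u)|\xi|^2,\qquad u_e\le u\le u_*,
\end{equation}
followed by a segment along $\partial_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The function $m=f'/f$ satisfies $m'=-k-m^2$. By~\eqref{eq:causal} and~\eqref{eq:hyp1}, a future-directed causal curve with $\dot u>0$ has
\[
F'=v'-h+(k+m^2)|y|^2-2m\,y\cdot y'\ \ge\ |y'-my|^2+\bigl(H-h+k|y|^2\bigr)\ \ge\ 0 .
\]
Where $\dot u=0$ we have $\dot F=\dot v\ge0$. Hence $F$ never decreases along such a curve.

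Suppose that a causal curve leads from the origin to $q$. It crosses a plane of constant $u\in(0,u_1)$, having travelled only through flat space-time, so $F\ge0$ there. Later it crosses a plane of constant $u\in(u_2,u_*)$, from which it reaches $q$ through flat space-time. At this crossing $(u_*-u)(v_*-\delta-v)\ge|y|^2$ and $m=-1/(u_*-u)$. Therefore $F=v-v_*+|y|^2/(u_*-u)\le-\delta$, a contradiction.

2. The curve~\eqref{eq:route} starts at $e$ and stays in $|y|\le R$. It satisfies $v'=h+(f'^2-kf^2)|\xi|^2=|y'|^2+H$, so it is null. It ends at $(u_*,v_*+F(e),0)$, from which $q$ is reached by increasing $v$. The resulting causal curve has a corner, so its endpoints are also joined by a timelike curve~\cite{HE}.
\end{proof}

A messenger who starts ahead of the light cone of the origin thus keeps that lead, however small it is. The lens brings together all such messengers that pass through its core.

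\subsection{A pulse of light in Minkowski space-time}

\begin{theorem}
\label{thm:pulse}
Every experiment in Minkowski space-time has a geodesically complete continuation that resolves all of its sites. For some $L,R>0$ this continuation equals $\eta$ on the half-space $u<L$, which contains $J^-(o)$. Its Einstein tensor is $\mu\,du^2$, where $\mu$ is supported in $\{L\le u\le2L,\ |y|\le2R\}$ and $0\le\mu\le C/L^2$. Here $C$ is a universal constant and $L$ can be taken arbitrarily large.
\end{theorem}

The source is a pulse of light of finite length and width, whose density can be as low as we wish. The proof is in Appendix~\ref{app:pulse}.

\begin{example}
Apply the theorem to Example~\ref{ex:xor}. The bits $a_A$ and $a_C$ are sent through the pulse and meet at an event $q$, just before the light cone of $B$ refocuses. An observer at $q$ adds them and learns $x_B$ with certainty, although no causal curve joins $B$ to $q$. A second copy of all three bits is collected at $o$, where there is not yet any trace of the pulse.
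\end{example}

\subsection{A lens assembled after the experiment}

\begin{theorem}
\label{thm:local}
Consider an experiment in the Friedmann universe~\eqref{eq:FLRW}. For every site $b$, every time $T$ and every $\epsilon>0$ there is a localised continuation $g=t^{2p}(\eta+\gamma)$ that resolves $b$. The tensor $\gamma$ is supported in $\{t>T\}$ and its Cartesian components are at most $\epsilon$ in absolute value.
\end{theorem}

The proof (Appendix~\ref{app:local}) has to work with a limited supply of energy. The messengers may set off in opposite directions, and the pulse of Theorem~\ref{thm:pulse} would then need a strong field. We therefore use two stages. In the first, a slight perturbation acting over a long period steers all the messengers into a narrow cone of directions, and leaves the light cone of $b$ where it was. In the second, a narrow and weak lens focuses them. Its energy is drawn from a much wider region of the surrounding fluid, which allows its field to have compact support.

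\begin{remark}[Stability]
The relations $O_i\ll q$ persist under sufficiently small $C^0$ perturbations of the metric. So does $q\notin J^+(O_b)$, because in a globally hyperbolic space-time $J^+$ is the intersection of the causal relations of all metrics with strictly wider cones~\cite{HS}. The effect therefore tolerates small imperfections of the lens and a small gravitational field of the messengers.
\end{remark}

\section{Recovering the standard no-signalling conditions}
\label{sec:main}

\subsection{The main equivalence}

\begin{theorem}
\label{thm:main}
Consider any experiment in one of the following settings.
\begin{enumerate}
\item The background is Minkowski space-time, and $\mathcal C$ is the class of all continuations.
\item The background is a Friedmann universe~\eqref{eq:FLRW}, and $\mathcal C$ is the class of localised continuations.
\end{enumerate}
A behaviour $P$ occurs as $P_{g_0}$ in an assignment that is free of superluminal signalling if and only if $P$ satisfies the standard no-signalling conditions. In particular, no such assignment exhibits jamming.
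\end{theorem}
\begin{proof}
Suppose that the assignment is free of superluminal signalling, and let $b$ be a site. By Theorem~\ref{thm:pulse} or Theorem~\ref{thm:local}, some $g\in\mathcal C$ has an event $q$ with $S_q=D_b$. By \textbf{nss1}, the set $D_b$ is autonomous for $P_g$, and by \textbf{nss2} we have $P_g=P$. Lemma~\ref{lem:NS} gives \textbf{NS}.

Conversely, if $P$ satisfies \textbf{NS}, put $P_g=P$ for all $g$. The condition \textbf{NS} is the same in every continuation, so Lemma~\ref{lem:NS} gives \textbf{nss1}.
\end{proof}

The proof applies equally to any smaller class that contains $g_0$ and the lenses constructed above. It also gives a quantitative statement. Suppose that changing inputs outside $D_b$ changes the marginal of $P_{g_0}$ on $D_b$ by $\Delta$ in total variation distance. By the triangle inequality, either the same change of inputs alters the data at $q$ by at least $\Delta/3$, or for one of the two input strings the lens alters the data at $o$ by at least $\Delta/3$.

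\subsection{Superluminal causation and causal loops}

Given variables $X_i$ at distinct locations $O_i$, let $\cG^*$ be the graph with an arrow $X_i\to X_j$ whenever $O_i\prec O_j$, and with one latent exogenous node $\Lambda$ that is a parent of every $X_i$. This graph is acyclic, and every causal influence between its observed nodes is future-directed.

\begin{corollary}
\label{cor:model}
Consider a causal model, possibly cyclic and fine-tuned, embedded at distinct locations in one of the settings of Theorem~\ref{thm:main}. The following are equivalent.
\begin{enumerate}
\item The embedding is compatible in every $g\in\mathcal C$.
\item Whenever $X$ affects $Y$ given $\{\doo(Z),W\}$ irreducibly, each element of $X$ lies in the causal past of some element of $YW$.
\item The observed and interventional distributions of the model also form a causal model over $\cG^*$.
\end{enumerate}
\end{corollary}

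The proof is in Appendix~\ref{app:models}. In the third statement, ``causal model'' has the meaning recalled in Section~\ref{sec:prelim}, which does not prescribe mechanisms for $\Lambda$. The corollary does not forbid a hidden-variable description with superluminal influences. It says that no such influence, and no causal loop, can be inferred from the data by the d-separation rules of~\cite{VC}.

\subsection{Relativistic adversaries}

The devices of the honest parties and of an adversary together form one experiment, to which Theorem~\ref{thm:main} applies. Any bound derived from the no-signalling conditions between finitely many space-like separated events therefore holds for an adversary restricted only by Definition~\ref{def:dynNSS}. Examples are the monogamy relation of~\cite{Toner} and the binding property of the commitment scheme of~\cite{FF}. The attacks in~\cite{HR,Salazar,RXEH} use behaviours that violate these conditions and are therefore excluded. The honest parties do not have to build a lens, since it is enough that one could exist. The theorem has no bearing on no-signalling assumptions that rest on shielding alone.

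\section{Comparison with previous arguments regarding jamming}
\label{sec:previous}

One might hope to exclude jamming in special relativity by combining several devices until a signal or a paradox appears. Grunhaus, Popescu and Rohrlich~\cite{GPR} argued that chains of their three-party jammers produce no paradox. The following shows that this extends to all devices and all wirings.

By a \emph{wiring} we mean that each site receives a new input $x_i'$, feeds $x_i=\alpha_i(x',a)$ to its device and reports $a_i'=\beta_i(x',a)$. The function $\alpha_i$ may depend on the $x'_j$ with $O_j\preceq O_i$ and on the $a_j$ with $O_j\prec O_i$. The function $\beta_i$ may also depend on $a_i$. The result is
\begin{equation}
\label{eq:wiring}
P'(a'|x')=\sum_{a:\ \beta(x',a)=a'}P\bigl(a\,|\,\alpha(x',a)\bigr).
\end{equation}
For a general behaviour this need not be normalised, which is how a paradox would show itself.

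\begin{proposition}
\label{prop:fixed}
In fixed (3+1)-dimensional Minkowski space-time, \textbf{NSS} is preserved by Poincar\'e transformations, by mixtures and by products of behaviours at disjoint sets of locations. If $P$ satisfies \textbf{NSS}, then every wiring of $P$ is normalised and satisfies \textbf{NSS}.
\end{proposition}
\begin{proof}
The first sentence follows from the definition. For the second, fix an event $q$. Moving it slightly to the future, we may assume that $S_q$ is constant on a neighbourhood of $q$. A static observer at $\br$ first sees site $i$ at the time $t_i+|\br-\br_i|$. For two distinct sites these times agree on a closed set with empty interior, which is a plane, a sheet of a hyperboloid, a ray or empty. We may therefore assume that they are all different at the spatial position of $q$.

Number the sites in the order in which this observer sees them. The numbering extends $\prec$, each initial segment is autonomous by \textbf{NSS}, and $S_q$ is an initial segment. By the chain rule, $P(a|x)=\prod_iP_i(a_i|a_{<i},x_{\le i})$ for some conditional distributions $P_i$. After substituting $x=\alpha(x',a)$, the $i$th factor is a distribution of $a_i$ that depends only on $a_{<i}$ and $x'_{\le i}$. Hence~\eqref{eq:wiring} is normalised. Since $\beta_i$ depends only on $a_{\le i}$ and $x'_{\le i}$, every initial segment is autonomous for $P'$.
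\end{proof}

An argument on this fixed background must therefore assume something more about the devices, and the previous arguments do so.
\begin{itemize}
\item In~\cite{VCBell} jamming leads to signalling if the shared system can be accessed. The same paper shows that this is avoided when the system is inaccessible.
\item In~\cite{Weilenmann} the assumption is a mechanism that each jammer can switch on independently. Its necessity is disputed in~\cite{Eckstein}.
\item In~\cite{RXEH} jamming is taken to be a marginal-preserving dynamics on all states of a finite-dimensional quantum system.
\end{itemize}
Theorem~\ref{thm:main} uses one copy of the device, operated as intended, and assumes nothing about its state space. Its additional premise is that light cones are those of general relativity.

Jamming in fixed curved space-times is studied in~\cite{Eckstein}. The existence of jamming configurations is stated there (Theorem~4) for space-times with at least two spatial dimensions; Example~\ref{ex:ESU} shows that this requires a global hypothesis. Finally, the theorem of~\cite{GV2} excludes loops that can be certified from affects relations, in a fixed conical space-time. It allows jamming, since (3+1)-dimensional Minkowski space-time is conical. Corollary~\ref{cor:model} starts from compatibility in a family of geometries, and removes superluminal influences as well as loops.

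\section{Summary and conclusions}

Jamming avoids superluminal signalling only because certain records cannot be brought together in time. We have shown that this protection can always be removed by matter of positive energy, without any change to the causal past of the completed experiment. In a Friedmann universe of dust or radiation the change can be weak, compactly supported and postponed for as long as we like. A theory with jamming must therefore either allow superluminal signals or deny that the experiment can take place in one of these space-times.

For experiments in these backgrounds, the multipartite no-signalling conditions can thus be derived from relativistic causality after all, provided that the relativity is general. The argument is a thought experiment. The energies and times it calls for can be enormous, but its conclusion concerns the original experiment, in which there is no lens.

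\section{Open questions}

\paragraph{Other backgrounds:} We have treated Minkowski space-time and decelerating flat cosmologies. The first stage of Theorem~\ref{thm:local} needs a long interval of conformal time, which an eternally accelerating universe does not provide. Which configurations can be resolved by a localised continuation in that case, or near a black hole? Sites with no joint future, as considered in~\cite{Eckstein}, are outside the scope of our argument.

\bigskip
\paragraph{Matter models:} The source in Theorem~\ref{thm:pulse} is null dust. In Theorem~\ref{thm:local} the stress-energy tensor is conserved and obeys the energy conditions, but we have not derived it from a particular field theory. It would be interesting to do so, and to decide whether an asymptotically flat vacuum space-time can serve as the lens.

\bigskip
\paragraph{The cost of exposing a jammer:} We have not optimised the lenses. In Example~\ref{ex:xor} the light from $B$ reaches the midpoint of $A$ and $C$ with a lead of $s$. Is there a lower bound on the energy of a resolving lens in terms of $s$?

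\appendix

\section{Proofs of the remaining results}
\label{app:proofs}

\subsection{Common ingredients of the lenses}
\label{app:common}

\begin{lemma}
\label{lem:escape}
In Minkowski space-time let $e\notin J^+(0)$. There is a future-directed light ray from $e$, with direction $\bn\neq-\ez$, that never meets $J^+(0)$. Along it $u\to\infty$ and $\br/|\br|\to\bn$, and $|\br|-t$ is positive and bounded.
\end{lemma}
\begin{proof}
Since $t_e<|\br_e|$, the unit vectors with $\bn\cdot\br_e>t_e$ form a non-empty open set. Choose one other than $-\ez$. For $s\ge0$ we have $t_e+s<\bn\cdot\br_e+s\le|\br_e+s\bn|\le|\br_e|+s$, and $u$ grows at the rate $1+n_z>0$.
\end{proof}

\paragraph{Longitudinal profile:} By mollifying $\min(s,3-s)$, choose a smooth concave function $\hat f$ with $\hat f(s)=s$ for $s\le1$ and $\hat f(s)=3-s$ for $s\ge2$. Then $0<\hat f\le3/2$ on $(0,3)$ and $|\hat f'|\le1$. Put $\kappa=-\hat f''/\hat f$ on $[1,2]$ and $\kappa=0$ elsewhere, so that $\kappa$ is smooth and non-negative. For $L>0$, the functions
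\begin{equation}
\label{eq:k}
k(u)=L^{-2}\kappa(u/L),\qquad f(u)=L\hat f(u/L)
\end{equation}
satisfy $f''+kf=0$ and~\eqref{eq:hyp2}, with $u_1=L$, $u_2=2L$ and $u_*=3L$.

\bigskip
\paragraph{Transverse profile:} Let $\sigma\le1$ be a smooth function on $[0,\infty)$ that has compact support and equals $1$ on $[0,1]$. For a constant $c$ define
\begin{equation}
\label{eq:Psi}
\Psi(y)=c-4\int_0^{|y|}\frac{d\rho}{\rho}\int_0^\rho\sigma(s)\,s\,ds .
\end{equation}
Then $\Psi$ is smooth and $\Delta\Psi=-4\sigma(|y|)$. Also $\Psi\ge c-|y|^2$, with equality for $|y|\le1$. We fix one admissible function $\sigma_+$ with $0\le\sigma_+\le1$ and support in $[0,2]$.

\subsection{Proof of Theorem~\ref{thm:pulse}}
\label{app:pulse}

Take $\sigma=\sigma_+$ and $c=0$ in~\eqref{eq:Psi}. With $k$ as in~\eqref{eq:k}, let $g=g_H$, where
\[
H(u,y)=R^2\,k(u)\,\Psi(y/R).
\]
Then $H\ge-k|y|^2$, with equality for $|y|\le R$.

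\bigskip
\paragraph{The metric is a continuation:} By~\eqref{eq:pp}, $G=\mathrm{Ric}=2k(u)\sigma_+(|y|/R)\,du^2$. This has the stated form and satisfies both energy conditions. If $L>u(o)$, the first condition of Definition~\ref{def:cont} holds because $u$ never decreases along future-directed causal curves.

Flores and S\'anchez~\cite{FS} proved that a metric of the form~\eqref{eq:pp} on $\mathbb R^4$ is globally hyperbolic if $-H$ grows subquadratically in $y$. In particular this holds if $-H\le C'(1+|y|)$ for a constant $C'$, which is the case here since $-\Psi$ grows logarithmically. The geodesic equations give $\ddot u=0$ and $\ddot y=\frac12\dot u^2\nabla_yH$, and then $v$ is found by integration. As $\nabla_yH$ is bounded, all geodesics are complete.

\bigskip
\paragraph{Choice of $L$:} Write $O_b=(u_b,v_b,y_b)$. For each site $b$ and each $i\in D_b$, Lemma~\ref{lem:escape} centred at $O_b$ gives an event $e_{bi}$ with $u(e_{bi})>u_b$ that lies in the Minkowski future of $O_i$ and outside that of $O_b$. Take $L$ larger than $u(o)$ and all $u(e_{bi})$, so that $O_i\preceq e_{bi}$ also holds in $g$.

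Let $f_b$ solve $f_b''+kf_b=0$ with $f_b(u)=u-u_b$ for $u\le L$. The function $s\mapsto f_b(Ls)/L$ solves the same equation as $\hat f$, and its initial data at $s=1$ tend to those of $\hat f$ as $L\to\infty$. For large $L$ we therefore have $f_b>0$ on $(u_b,2L]$ and $f_b'(2L)<0$, for every $b$. Fix such an $L$.

\bigskip
\paragraph{Choice of $R$:} For a given $b$, let $\zeta(u)\in\mathbb R^2$ solve $\zeta''+k\zeta=0$ with $\zeta=y_b$ for $u\le L$. Introduce the coordinates
\[
\tilde u=u-u_b,\qquad \tilde y=y-\zeta,\qquad \tilde v=v-v_b-2\zeta'\cdot\tilde y-\zeta\cdot\zeta' .
\]
For $u\le L$ this is the translation that takes $O_b$ to the origin. Using
\[
d(2\zeta'\cdot\tilde y+\zeta\cdot\zeta')=2\zeta'\cdot d\tilde y+\bigl(|\zeta'|^2-2k\,\zeta\cdot\tilde y-k|\zeta|^2\bigr)du
\]
we find
\[
g=-d\tilde u\,d\tilde v+|d\tilde y|^2+\tilde H\,d\tilde u^2,\qquad \tilde H+k|\tilde y|^2=H+k|y|^2 .
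\]
Lemma~\ref{lem:focus} thus applies in these coordinates, with $h=0$, with $f_b$ in place of $f$, and with the radius $R-\max_{[L,2L]}|\zeta|$. We have $F(e_{bi})<0$ for all $i\in D_b$. None of $f_b$, $\zeta$ and $e_{bi}$ depends on $R$. For large $R$ and small $\delta$, the lemma therefore gives an event $q\notin J^+(O_b)$ with $O_i\preceq e_{bi}\ll q$ for all $i\in D_b$. Since $S$ is finite, one $R$ serves for all $b$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Translate the coordinates so that $O_b$ is the origin. The background becomes $\tau^{2p}\eta$, with $\tau=t+t_0$ and $t_0>0$. We may assume that $T>\max(t(o),t_0)$, so that $t\le\tau\le2t$ for $t\geq T$. We construct $\hat g=\eta+\gamma$ and put $g=\tau^{2p}\hat g$, which has the same causal curves. Norms of tensors refer to Cartesian components. The following lemma takes care of the energy conditions.

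\begin{lemma}
\label{lem:energy}
There is an $\epsilon_0>0$, depending only on $p$, with the following property. Suppose that at an event with $t\ge T$,
\[
G[\hat g]=\mu\,du^2+E,\qquad \mu\ge0,\qquad |\gamma|+t|\partial\gamma|+t^2|E|\le\epsilon_0,
\]
and that $du$ is null for $\hat g$ if $\mu\ne0$. Then $g$ satisfies both energy conditions at this event.
\end{lemma}
\begin{proof}
With $\phi=p\log\tau$, the conformal transformation law is
\[
G[g]=G[\hat g]-2\hat\nabla d\phi+2\,d\phi^2+\bigl(2\hat\Box\phi+\hat g^{-1}(d\phi,d\phi)\bigr)\hat g .
\]
Since $d\phi=p\,dt/\tau$ and the Christoffel symbols of $\hat g$ are $O(\epsilon_0/\tau)$, this gives
\[
\Theta:=\tau^2\bigl(G[g]-\mu\,du^2\bigr)=\Theta_0+O(\epsilon_0),\qquad \Theta_0=3p^2dt^2+p(2-p)|d\br|^2 .
\]
Consider the strict inequalities
\[
\Theta(K,K')>0,\qquad \bigl(\Theta-\tfrac12(\mathrm{tr}_{\hat g}\Theta)\hat g\bigr)(K,K)>0
\]
for all $\hat g$-causal $K,K'$ with $dt(K)=dt(K')=1$. Both hold for the pair $(\eta,\Theta_0)$ when $p>1/2$. The first follows from $3p^2>|p(2-p)|$, and in the second the tensor is $3p\,dt^2+p(2p-1)|d\br|^2$. The vectors range over a compact set that varies continuously with the metric, so both inequalities persist for small $\epsilon_0$. Trace reversal is conformally invariant, so $G[g]-\mu\,du^2$ satisfies both energy conditions for $g$. The same is true of $\mu\,du^2$, and hence of the sum.
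\end{proof}

The parameters below are chosen in the order $\varepsilon$, $\theta$, $N$, $L$. The first two are small and the last two are large. Constants denoted by $C$ are independent of all four.

\bigskip
\paragraph{Step 1, steering:} From each $O_i$ with $i\in D_b$, send a messenger along a ray given by Lemma~\ref{lem:escape}. Choose $T_1>T$ so large that at time $T_1$ every messenger has $T_1<|\br|\le2T_1$ and $\br/|\br|\neq-\ez$.

Let $\mathbf w(\br)$ be the vector field $|\br|\ez-z\,\br/|\br|$, multiplied by a smooth radial cut-off that equals $1$ for $1\le|\br|\le2$ and is supported in $1/2\le|\br|\le3$. Note that $\br\cdot\mathbf w(\br)=0$. Let $0\le\psi\le1$ be smooth, supported in $[0,N+2]$ and equal to $1$ on $[1,N+1]$, with its first two derivatives bounded independently of $N$. Put $T_2=e^{N+2}T_1$. We take $\hat g=\eta$ for $t\le T_1$, and for $T_1\le t\le T_2$ we take
\[
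\hat g=-dt^2+|d\br-\mathbf V\,dt|^2,\qquad \mathbf V=\varepsilon\,\psi\bigl(\log(t/T_1)\bigr)\,\mathbf w(\br/t).
\]
Derivatives of $\gamma$ of order $j\le2$ are bounded by $C\varepsilon t^{-j}$. For small $\varepsilon$, Lemma~\ref{lem:energy} therefore applies in this region with $\mu=0$.

Causal curves obey $|d\br/dt-\mathbf V|\le1$. As $\br\cdot\mathbf V=0$, this implies $d|\br|/dt\le1$. Hence
\begin{equation}
\label{eq:cone}
\text{every future-directed causal curve from the origin has }|\br|\le t\text{ for }t\le T_2 .
\end{equation}
From time $T_1$ the messengers follow the null curves $d\br/dt=\bn+\mathbf V$, where $\bn=\br/|\br|$. Along them $|\br|-t$ is constant, so $1<|\br|/t\le2$, and
\[
\frac{dn_z}{dt}=\frac{\varepsilon\psi}{t}\,(1-n_z^2).
\]
Initially $n_z>-1$. So either $n_z=1$ throughout, or $\operatorname{artanh}n_z$ increases by at least $\varepsilon N$. Let $e_i$ be the event reached by messenger $i$ at time $T_2$. When $n_z>0$ we have $|y|/u\le\sqrt{1-n_z^2}/n_z$. Given $\theta>0$, we can therefore choose $N$ so that every $e_i$ satisfies
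\begin{equation}
\label{eq:aligned}
0<u\le3T_2,\qquad |y|/u\le 2\theta/3,\qquad F_i:=(t^2-|\br|^2)/u<0 .
\end{equation}

\bigskip
\paragraph{Step 2, the lens:} Choose a smooth function $\sigma_-$ with compact support in $(2,\infty)$, with $0\le\sigma_-\le\varepsilon$ and with $\int\sigma_-s\,ds=\int\sigma_+s\,ds$. Use $\sigma=\sigma_+-\sigma_-$ in~\eqref{eq:Psi}. The inner integral is then non-negative and vanishes for large $\rho$. For a suitable $c>0$, depending on $\varepsilon$, the function $\Psi$ is therefore non-negative and has compact support.

Fix a smooth $0\le\chi\le1$ that equals $1$ on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$. For $L>4T_2$ and $t\ge T_2$ define
\[
H=\theta^2\,\kappa(u/L)\,\Psi\bigl(y/(\theta L)\bigr),\qquad \hat g=\eta+\chi(v/L)\,H\,du^2 .
\]
This perturbation has compact support in $L/4\le t\le5L/4$, so it is disjoint from that of Step~1.

To estimate its curvature, rescale the coordinates so that $L=1$. Then $\gamma=O(\theta^2)$ and $\partial\gamma=O(\theta)$, with implied constants that may depend on $\varepsilon$ but not on $\theta$, $N$ or $L$. Second derivatives of $\gamma$ are $O(1)$ if both are taken along $y$, and $O(\theta)$ otherwise. The non-linear terms of the Ricci tensor are $O(|\gamma||\partial^2\gamma|+|\partial\gamma|^2)=O(\theta^2)$. Its linear part is
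\[
\tfrac12\bigl(\partial_\alpha\partial^\nu\gamma_{\beta\nu}+\partial_\beta\partial^\nu\gamma_{\alpha\nu}-\Box\gamma_{\alpha\beta}-\partial_\alpha\partial_\beta\,\mathrm{tr}_\eta\gamma\bigr).
\]
Here $\mathrm{tr}_\eta\gamma=0$, $\partial^\nu\gamma_{\beta\nu}=-2\partial_v\gamma_{\beta u}$ and $\Box=-4\partial_u\partial_v+\Delta_y$. The only term with two $y$-derivatives is $-\frac12\Delta_y\gamma$. As $du$ is null for $\hat g$, this term has no trace. Restoring $L$, we obtain
\[
G[\hat g]=2L^{-2}\kappa\chi\,(\sigma_+-\sigma_-)\,du^2+O(\theta/L^2).
\]
Take $\mu=2L^{-2}\kappa\chi\sigma_+$. The remainder $E$ satisfies $t^2|E|\le C\varepsilon+O(\theta)$. If we choose first $\varepsilon$ and then $\theta$ small enough, Lemma~\ref{lem:energy} applies throughout both stages and $|\gamma|\le\epsilon$. Elsewhere $g$ is the background, which satisfies the energy conditions.

\bigskip
\paragraph{Step 3, causal relations:} The pp-wave $g_H$, without the cut-off $\chi$, satisfies the hypotheses of Lemma~\ref{lem:focus}. The data are $k$ and $f$ from~\eqref{eq:k}, together with
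\[
h(u)=\theta^2c\,\kappa(u/L),\qquad R=\theta L,\qquad v_*=\theta^2cL\textstyle\int\kappa .
\]
In particular $R/f_{\max}\ge2\theta/3$. When choosing $\theta$ we also require $\theta^2(1+c\int\kappa)\le1/8$, and when choosing $L$ we also require $L\ge8|F_i|$ for all $i$. Take $0<\delta<L/8$ smaller than every $|F_i|$, and let $q$ be the event in Lemma~\ref{lem:focus}.

Since $\chi H\ge0$ and $H\geq0$, curves that are causal for $g_H$, or for $\hat g$ in $t\ge T_2$, are also causal for $\eta$. Both $t$ and $v$ are non-decreasing along them.

By~\eqref{eq:aligned}, part~2 of the lemma applies to each $e_i$, with $F(e_i)=F_i$. The route~\eqref{eq:route} and its final segment lie in $t\ge T_2$ and satisfy
\[
|v|\le|F_i|+v_*+\tfrac{3L}{2}\bigl(\tfrac{2\theta}{3}\bigr)^2\le L/4 .
\]
Thus $\chi=1$ on the route, which is consequently a causal curve of $\hat g$ with a corner. This proves $O_i\ll q$ for all $i\in D_b$.

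Suppose now that a $\hat g$-causal curve leads from the origin to $q$. By~\eqref{eq:cone}, at time $T_2$ it passes through an event $e'$ with $|\br|\le T_2$. From then on $0\le v(e')\le v\le v(q)\le L/4$, so $\chi=1$ and this part of the curve is causal for $g_H$. The straight segment from the origin to $e'$ lies in $u\le2T_2<L$ and is also causal for $g_H$. Together they contradict part~1 of the lemma. Hence $g$ resolves $b$.

Finally, along every future-directed causal curve of $g$ the coordinate $t$ increases and $|d\br/dt|$ is bounded by a constant. The surfaces of constant $t$ are therefore Cauchy surfaces. Since $\gamma$ has compact support in $\{t>T\}$, the metric $g$ is a localised continuation. \qed

\subsection{Proofs of Lemma~\ref{lem:compat} and Corollary~\ref{cor:model}}
\label{app:models}

\begin{proof}[Proof of Lemma~\ref{lem:compat}]
Assume \textbf{NSS}. Let $X$ affect $Y$ given $\{\doo(Z),W\}$ irreducibly, and let $q$ lie in the joint future of $YZW$. Making the interventions on $X'=X\setminus S_q$ idle does not change the distribution of $YW$, because $S_q$ is autonomous. By irreducibility $X'$ is empty, so $q$ lies in the joint future of $X$.

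Conversely, suppose that some $S_q$ is not autonomous. Comparing with inputs that are idle outside $S_q$, we find $Z\subseteq S_q$ and a non-empty $X\subseteq S\setminus S_q$ such that $X$ affects $Y=S_q\setminus Z$ given $\doo(Z)$. Take $X$ minimal with this property. For non-empty $X'\subseteq X$, the distribution of $Y$ under $\doo(Z\cup(X\setminus X'))$ then equals that under $\doo(Z)$. For some values it therefore differs from that under $\doo(XZ)$. So the relation is irreducible. The event $q$ lies in the joint future of $YZ$ but not in that of $X$, and the embedding is not compatible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
\emph{3$\Rightarrow$2.} By~\cite[Corollary~IV.3]{VC}, if $X$ affects $Y$ given $\{\doo(Z),W\}$ irreducibly, then each element of $X$ has a directed path to some element of $YW$. In $\cG^*$ such paths are future-directed.

\emph{2$\Rightarrow$1.} The causal relations between sites are the same in every continuation. In each of them the joint future of $YW$ is therefore contained in the future of every element of $X$.

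\emph{1$\Rightarrow$3.} By Lemma~\ref{lem:compat} and Theorem~\ref{thm:main}, the behaviour satisfies \textbf{NS}. We must verify the d-separation property for $\cG^*$ and for the graphs derived from it by interventions. In such a graph each site is of one of three types:
\begin{itemize}
\item \emph{untouched};
\item \emph{augmented}, meaning that an intervention node $I_i\to X_i$ is added;
\item \emph{forced}, meaning that $I_i$ is added and fixes $X_i$, and the other arrows into $X_i$ are deleted.
\end{itemize}
The variables $I_i$ are independent. To an augmented site we associate the \emph{block} $\{I_i\}$, with \emph{head} $I_i$. To a forced site we associate the block $\{I_i,X_i\}$, with head $X_i$. The remaining observed nodes are the children of $\Lambda$. We use the standard fact~\cite{Shachter} that two nodes outside a set $C$ are d-connected given $C$ if some walk joins them whose colliders are all in $C$ and whose other nodes are all outside $C$.

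Let $U$ and $V$ be d-separated by $C$. Let $Q$ be the set of children of $\Lambda$ in $U\cup V\cup C$, and let $D$ be the smallest past-closed set containing their sites. By \textbf{NS}, the joint distribution of $Q$ and all the blocks is a product. It has one factor for each block, and one factor that involves only $Q$ and the heads of the blocks at sites in $D$.

Call a block \emph{active} if its site is in $D$ and its head is not in $C$. Let $\Gamma$ be the union of $Q$ and the active blocks. Given $C$, the set $\Gamma$ and the inactive blocks are mutually independent. No block meets both $U$ and $V$, since its nodes are adjacent. It remains to show that $\Gamma$ does not meet both.

Each node of an active block has a directed path to a member of $Q$ whose intermediate nodes are outside $C$. For a forced site this path runs through the head and then along an arrow $X_i\to X_j$ with $X_j\in Q$. For an augmented site it is $I_i\to X_i$ if $X_i\in Q$, and $I_i\to X_i\to X_j$ otherwise. There are now two cases.
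\begin{itemize}
\item If $Q\subseteq C$, any two such paths can be joined through $\Lambda$. Any two nodes of $\Gamma\setminus C$ are then d-connected.
\item If $Q\setminus C$ is non-empty, its members are d-connected to each other through $\Lambda$. They therefore all lie in one of $U$ and $V$, say $V$. A path from an active block either ends in $Q\setminus C$, or ends in $C$ and can be continued through $\Lambda$ to $Q\setminus C$. Hence no active block meets $U$.
\end{itemize}
In both cases $\Gamma$ meets at most one of $U$ and $V$, so $U$ and $V$ are independent given $C$.
\end{proof}

\end{document}
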